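# Pivot Rules and the Factor 2 in Local Search for 2-Correlation-Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman, Saunderson and Wirth proved that PASTA-toss, a greedy local search, is a 2-approximation for 2-Correlation-Clustering on complete graphs. They suspected that their proof extends to PASTA-flip, which leaves the order of its improving moves open.

We construct a counterexample: with a worst-case order, the asymptotic ratio of PASTA-flip on complete graphs lies between 25/12 and 64/25. We then prove that on complete graphs both searches achieve factor 2 in expectation under every *monotone* pivot rule, meaning one that never makes a smaller improvement more likely than a larger one.

A second construction shows that this theorem is tight. When the improving move is chosen uniformly at random, the approximation ratio is exactly 2, and polynomially many repetitions do not lower it.

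## 1 Introduction

A local-search algorithm has three ingredients: a starting point, a set of moves, and a *pivot rule* for choosing among the moves that improve the solution. Most approximation guarantees hold at every local optimum, so the pivot rule affects only the running time. In Two-Correlation-Clustering (2CC), local optima can be arbitrarily bad, and a guarantee has to say something about the path that the search takes. We ask how much freedom that path can be given.

### 1.1 The Problem and the Results

The input is a complete graph on a set $V$ of $n\ge3$ vertices, with a label $l(u,w)\in\{-1,+1\}$ on each edge. A clustering $c:V\to\{-1,+1\}$ *violates* the edge $uw$ if $l(u,w)\ne c(u)c(w)$. Its cost is the number of violated edges, and $\mathrm{cost}^*$ is the minimum cost. All inputs in this paper are complete.

Coleman, Saunderson and Wirth [1] introduced two local searches for 2CC, PASTA-toss and PASTA-flip. They proved that the first, which always makes the best available move, is a 2-approximation. They asked whether this is tight, and suspected that their argument carries over to the second. We prove the following.

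- With an unrestricted order of moves, PASTA-flip is not a 2-approximation. Its ratio can approach $25/12$ (Theorem 1), and is at most $64/25+O(1/n)$ (Theorem 3).
- Under every monotone pivot rule, both searches have expected cost at most $2\,\mathrm{cost}^*$ (Theorem 2). The greedy rule is monotone, so this contains the theorem of [1].
- Under the uniformly random rule, which is also monotone, neither search achieves a factor below 2 (Theorem 4).

The tight example concerns the uniform rule. We do not determine the ratio of the greedy rule.

### 1.2 Related Work

Bansal *et al.* [2] showed that the best of $n$ clusterings, each read off from the labels at one vertex, is a 3-approximation. These are the starting points used in [1]. Giotis and Guruswami [3] gave a PTAS, and Karpinski and Schudy [4] a linear-time one, so our lower bounds concern the searches and not the problem. With no limit on the number of clusters, Cohen-Addad *et al.* [5] obtain a factor below 2 by a local search that inserts whole clusters, and Behnezhad *et al.* [6] beat factor 3 by locally adjusting the Pivot algorithm. Neither result covers the searches studied here.

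Pivot rules for binary quadratic problems have been compared experimentally [7]. The uniform rule is a form of zero-temperature Ising dynamics, which Gheissari *et al.* [8] analyse on dense random ferromagnets from a random start. We know of no earlier published lower bound for PASTA-flip, and of no guarantee for it beyond the factor 3 inherited from its starting points.

We take several ideas from [1]: the normalisation by switching, the choice of a root of least minus-degree, the *pull* of a vertex, and the observation that a correctly placed vertex gains little by moving. Our examples end in evenly split local optima, as does their example for uninitialised local search. The difficulty here is to reach such an optimum from *every* prescribed starting point. The passage from a random process to a differential inclusion in Section 5 is a standard method [9], and we prove the case that we need.

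### 1.3 Layout of the Paper

Section 2 defines the searches and the pivot rules. Section 3 gives the counterexample, Section 4 the upper bounds, and Section 5 the tight example.

## 2 The Algorithms

Both algorithms perform one run for each *root* $v\in V$ and return the cheapest result. The run from $v$ starts with $c(v)=1$ and $c(u)=l(v,u)$ for $u\ne v$. To *move* $u$ is to negate $c(u)$. This lowers the cost by
$$\lambda_u=-c(u)\sum_{w\ne u}l(u,w)c(w).$$
Each search gives its movable vertices a *score* $g(u)$, and we call $u$ *improving* if $g(u)>0$. A run moves improving vertices, one at a time, until none is left.

### 2.1 The Toss and Flip Searches

In the *toss search*, every vertex is movable and $g(u)=\lambda_u$.

PASTA-flip is defined in [1] through the fundamental cycles of a breadth-first-search tree. A cycle is bad if it has an odd number of minus-edges. The algorithm negates the label of a tree edge whenever a strict majority of the fundamental cycles through it are bad, and the final tree labels give the clustering.

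In a complete graph the tree is the star at $v$, and the fundamental cycles are the triangles $vuw$. Read the current label of $vu$ as $c(u)$. Then $vuw$ is bad exactly when $c$ violates $uw$. So PASTA-flip performs the following *flip search*: the root stays fixed, and every other vertex has score
$$g(u)=-c(u)\sum_{w\ne u,v}l(u,w)c(w).$$

Each move lowers the number of violated edges among those that the scores count, so a run has fewer than $n^2$ moves. To treat the searches together, put $N=n-1$, and let $e(u)=g(u)$ in the toss search and $e(u)=g(u)-1$ in the flip search.

**Lemma 1** *In both searches the following hold for each movable vertex $u$.*

*(a) We have $e(u)\le\lambda_u\le e(u)+2$, and $\lambda_u=e(u)$ unless this is the flip search and $uv$ is violated. If $u$ is improving then $e(u)\ge0$. In particular, the cost never increases.*

*(b) Exactly $(N+e(u))/2$ other movable vertices would lower $e(u)$ by 2 if moved. The rest would raise it by 2.*

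*Proof.* In the flip search, $\lambda_u$ is $g(u)+1$ if $uv$ is violated and $g(u)-1$ otherwise. This gives (a). The score is the number of violated edges minus the number of satisfied ones, among $N$ edges in the toss search and $N-1$ in the flip search. So $(N+e(u))/2$ of these edges are violated, which gives (b). □

### 2.2 Pivot Rules

A *pivot rule* chooses the next move from a probability distribution $\pi$ on the improving vertices. The distribution may depend on the input and on the whole history.

**Definition 1** *A pivot rule is* monotone *if, at every step, $g(u)>g(w)>0$ implies $\pi_u\ge\pi_w$.*

The *greedy* rule picks a vertex of largest score, with ties broken in any way. PASTA-toss is the toss search with this rule. The *uniform* rule makes all improving vertices equally likely. Both are monotone, as are choosing in proportion to the score and choosing uniformly among the best few moves.

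## 3 PASTA-flip is Not a 2-approximation

We plant a poor clustering $\sigma$ by means of a small set $T$ of *anchors*. We set $\sigma=1$ on $T$, and label every edge $uw$ that meets $T$ by $\sigma(u)\sigma(w)$. For a root $v$, write $\sigma^v=\sigma(v)\sigma$. At the start of the run the anchors agree with $\sigma^v$, so they draw all other vertices weakly towards $\sigma^v$. If $v\in T$, the run starts at $\sigma$ itself.

### 3.1 The Counterexample

Take three blocks $B_1,B_2,B_3$ of $4L$ vertices each, four blocks $Q_1,\dots,Q_4$ of $2L$ vertices each, and 14 anchors. Let $\sigma$ be $+1$ on exactly half of each block. Among the block vertices, the minus-edges are:

- all edges inside each $B_i$;
- all edges inside $Q_1\cup\dots\cup Q_4$, except those joining $Q_1$ to $Q_3$ or $Q_2$ to $Q_4$.

Placing all vertices together shows that $\mathrm{cost}^*\le48L^2+140L$.

Since $\sigma$ sums to zero on each block, and the label inside each block is $-1$, the sum of $l(u,w)\sigma(u)\sigma(w)$ over unordered pairs of block vertices is $10L$. No edge at an anchor is violated, so
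$$\mathrm{cost}(\sigma)=\tfrac12\left(\tbinom{20L}{2}-10L\right)=100L^2-10L.$$

### 3.2 Every Root Can Fail

**Theorem 1** *On this input, for either search and every root, some sequence of improving moves ends at a local optimum of cost $100L^2-10L$. Hence PASTA-flip, with a worst-case order of moves, achieves no factor below $25/12$.*

*Proof.* At $\sigma^v$, every edge at an anchor is satisfied. The anchors contribute at most $-13$ to the score of a block vertex, and the blocks at most 2. So $\sigma^v$ is a local optimum, and it suffices to reach it. By symmetry we need only consider $v\in B_1$ and $v\in Q_1$.

For bookkeeping, pretend that the root starts at $-1$, like the rest of its block, and reaches $+1$ by a dummy move. The start is then constant on each block, so exactly half of each block disagrees with $\sigma^v$. We shall move each of these vertices once, and no others.

For a block $K$, put $z(K)=\frac1{2L}\sum_{u\in K}c(u)$, and let $Z$ be the sum of the seven values. Define the *fields*
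$$h(B_i)=Z-2z(B_i),\qquad h(Q_i)=Z-2\big(z(Q_{i-1})+z(Q_i)+z(Q_{i+1})\big),$$
with the indices of $Q$ taken modulo 4. For $u\in K$, the blocks contribute $-2L\,c(u)h(K)$ to $g(u)$, up to an error of 1 for $u$ itself and at most 2 for the root.

The run has three stages, each of $L$ rounds. A round moves two vertices from each active $B$-block and one from each active $Q$-block. The table shows the vector $z$ after $j$ rounds of a stage, where $t=1-j/L$.

| Root in | Active blocks | $z(B_1,B_2,B_3;\,Q_1,\dots,Q_4)$ | Fields of active blocks |
|---|---|---|---|
| $B_1$ | $Q_1,Q_3$ | $(-2,2,2;\ t,1,t,1)$ | $0,\ 0$ |
| | $B_2,B_3$ | $(-2,2t,2t;\ 0,1,0,1)$ | $0,\ 0$ |
| | $B_1,Q_2,Q_4$ | $(-2t,0,0;\ 0,t,0,t)$ | $4t,\ -2t,\ -2t$ |
| $Q_1$ | $B_1,B_2,B_3$ | $(2t,2t,2t;\ -1,-1,1,-1)$ | $2t-2$ each |
| | $Q_2,Q_4$ | $(0,0,0;\ -1,-t,1,-t)$ | $0,\ 0$ |
| | $Q_1,Q_3$ | $(0,0,0;\ -t,0,t,0)$ | $2t,\ -2t$ |

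In every row, a vertex $u$ waiting to move in an active block $K$ has $c(u)h(K)\le0$ at the start of the round. At most five moves precede it within the round, and they change its score by at most 10. The anchors contribute $+14$. So $g(u)\ge14-10-3>0$ when its turn comes. After the third stage, $c=\sigma^v$. □

This behaviour needs no unusual implementation. Suppose that the tree edges are scanned cyclically, in the order of the root's adjacency list. An input whose lists begin with the scheduled vertices produces exactly these runs.

## 4 Monotone Rules Give a 2-approximation

The runs above postpone large improvements in favour of small ones. We now show that forbidding such a preference restores the factor 2. The proof uses two supermartingales. One measures the improvement that the search is bound to collect, and the other controls the number of misplaced vertices.

### 4.1 Switching

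Let $c^*$ be optimal. Replace $l(u,w)$ by $c^*(u)c^*(w)l(u,w)$, and replace each clustering $c$ in the run from $v$ by $u\mapsto c^*(v)c^*(u)c(u)$. This preserves violated edges, scores and the form of the starting point. So, as in [1], we may assume that placing all vertices together is optimal.

Let $m=\mathrm{cost}^*$, which is now the number of minus-edges, and let $d(u)$ be the minus-degree of $u$. Optimality gives $d(u)\le N/2$. We study the run from a root $v$ of least minus-degree $b$. If $b=0$ the run starts at an optimum, so assume that $b\ge1$.

Let $Y$ be the current set of vertices with $c=-1$, let $X=V\setminus Y$, and let $y=|Y|$. Initially $Y$ is the set $Y_0$ of the $b$ minus-neighbours of $v$. For $u\in Y$, put $\mathrm{pull}_u=\sum_{w\in X}l(u,w)$. The labels at $u$ sum to $N-2d(u)$, and $\lambda_u=\mathrm{pull}_u-\sum_{w\in Y\setminus\{u\}}l(u,w)$. Therefore
$$\mathrm{cost}(c)-m=\sum_{u\in Y}\mathrm{pull}_u,\qquad \mathrm{pull}_u=\frac N2-d(u)+\frac{\lambda_u}2,\qquad \mathrm{pull}_u\le\lambda_u+y-1. \tag{1}$$
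For $w\in X$ we similarly have $\lambda_w\le2d(w)-N+2y$. Hence
$$\lambda_w\le2y,\qquad\text{and}\qquad d(w)\ge N/2-y\ \text{ if $w$ is improving.} \tag{2}$$

### 4.2 The Improvement Still to Come

Let $\varphi(t)=t^2/(2(N+t))$ for $t\ge0$, and $\varphi(t)=0$ for $t\le0$. This function is differentiable, convex and nondecreasing, and
$$t-\varphi(t)=(N+t)\varphi'(t)\qquad(t\ge0). \tag{3}$$

**Lemma 2** *Suppose that $y\le N/2$ at some moment of a run with a monotone rule. Given the history so far, the expected final cost is at most $\mathrm{cost}(c)-\sum_{u\in Y}\varphi(e(u))$.*

*Proof.* As the run continues, let $R$ consist of those members of the present set $Y$ that have not moved since this moment. Put
$$\Phi=\mathrm{cost}(c)-\sum_{u\in R}\varphi(e(u)).$$
At the end of the run no score is positive, so $\Phi$ equals the final cost. It suffices to show that $\Phi$ is a supermartingale.

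Let $\Delta_w$ be the decrease in $\Phi$ if $w$ moves next. The expected decrease is
$$\sum_w\pi_w\Delta_w=\int_0^1\sum_{w:\,\pi_w>x}\Delta_w\,dx.$$
So we need only show that $\sum_{w\in S}\Delta_w\ge0$ for each nonempty set $S=\{w:\pi_w>x\}$. Put $s=|S|$ and $\mu=\min_{w\in S}e(w)\ge0$. By monotonicity, every movable vertex $u\notin S$ has $e(u)\le\mu$.

Moving $w$ lowers the cost by at least $e(w)$. If $w\in R$, it also removes the term of $w$ from $\Phi$. For any other $u\in R$, it lowers $\varphi(e(u))$ by at most $2\varphi'(e(u))$. By Lemma 1(b), at most $\min\{s,(N+e(u))/2\}$ choices of $w\in S$ lower that term at all. Thus
$$\begin{aligned}\sum_{w\in S}\Delta_w\ \ge\ &\sum_{w\in S\setminus R}e(w)\ -\sum_{u\in R\setminus S}2s\,\varphi'(e(u))\\ &+\sum_{u\in S\cap R}\Big[e(u)-\varphi(e(u))-\min\{2s,N+e(u)\}\,\varphi'(e(u))\Big].\end{aligned}$$
By (3), each term of the first sum is at least $\mu\ge N\varphi'(\mu)$. Each term of the second sum is at most $2s\varphi'(\mu)$. By (3) again, each term of the third sum equals $\max\{N+e(u)-2s,0\}\,\varphi'(e(u))$, which is at least $(N-2s)\varphi'(\mu)$. Altogether,
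$$\sum_{w\in S}\Delta_w\ge s\,(N-2|R|)\,\varphi'(\mu)\ge0.\qquad\square$$

### 4.3 Proof of the 2-approximation

Call $u\in Y$ *urgent* if $e(u)>2y$. Let $q$ be the number of urgent vertices, and $p$ the number of improving vertices in $X$. The *checkpoint* is the first moment, possibly the start, at which
$$y\ge2b,\qquad\text{or}\qquad y\ge N/2-b,\qquad\text{or}\qquad q\le p.$$
It exists because $q=0$ at the end of the run. Define
$$D=\sum_{u\in V}(d(u)-b)=2m-nb,\qquad \Psi(y)=\frac{D+y(n+y-b)}2.$$
Then $D\ge0$ and $\Psi(b)=m$.

**Lemma 3** *Under a monotone rule, the expected value of $\Psi(y)$ at the checkpoint is at most $m$.*

*Proof.* Before the checkpoint, $p<q\le y$. By (2), each urgent vertex has a larger score than every movable vertex of $X$. So the probability that $y$ rises is at most $p/q\le(y-1)/y$ times the probability that it falls.

With $a=n-b+2y$, a rise adds $(a+1)/2$ to $\Psi$ and a fall subtracts $(a-1)/2$. Since $a\ge2y-1$, we have $(y-1)(a+1)\le y(a-1)$. So $\Psi(y)$ is a supermartingale up to the checkpoint, and it starts at $m$. □

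**Lemma 4** *Under a monotone rule, given the history up to the checkpoint, the expected final cost is at most $m+\Psi(y)$.*

*Proof.* The starting cost is at most $m+bn$. If $y\ge2b$ then $\Psi(y)\ge bn$, and we are done. So assume that $y<2b$.

Every move so far was made while $|Y|<N/2-b$. As $1\le b\le N/2$, this gives $y\le N/2$, so Lemma 2 applies. By (1), it suffices to prove that
$$\sum_{u\in Y}\psi_u\le\Psi(y),\qquad\text{where }\psi_u=\mathrm{pull}_u-\varphi(e(u)).$$

By (2), every $u\in Y\setminus Y_0$ has $d(u)\ge b+1$. Every $u\in Y\cap Y_0$ has $\lambda_u=e(u)$. In both cases (1) and Lemma 1(a) give $\mathrm{pull}_u\le N/2-b+e(u)/2$. Therefore
$$\psi_u\le N/2-b+\chi(e(u)), \tag{4}$$
where $\chi(t)=t/2-\varphi(t)$ is increasing and equals $tN/(2(N+t))$ for $t\ge0$.

Put $W=(n+y-b)/2$ and $k=N/2-b-y$, so that $\Psi(y)=yW+D/2$. As $e(u)\le N$, every $u\in Y$ satisfies
$$\psi_u\le3N/4-b\le W+k/2. \tag{5}$$
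This settles the case $k\le0$. Otherwise the checkpoint was reached because $q\le p$. By (2), each improving vertex of $X$ contributes at least $k$ to $D$, so $D\ge qk$.

We claim that $\psi_u\le W$ if $u\in Y$ is not urgent. Here (4) gives $\psi_u\le N/2-b+yN/(N+2y)$, whereas $W=N/2-b+(y+b+1)/2$.

- If $y\le b+1$, then $yN/(N+2y)\le y\le(y+b+1)/2$.
- If $y\ge N/6$, then $yN/(N+2y)\le3y/4\le(y+b)/2$, because $y<2b$.
- If $b+1<y<N/6$, we use (1) instead: $\psi_u\le\lambda_u+y-1\le3y+1<N/2+1\le W$.

The claim and (5) give $\sum_{u\in Y}\psi_u\le yW+qk/2\le\Psi(y)$. □

**Theorem 2** *On every complete graph, under every monotone pivot rule, both the toss search and the flip search return a clustering of expected cost at most $2\,\mathrm{cost}^*$.*

*Proof.* By Lemmas 3 and 4, the run from $v$ has expected final cost at most $2m$. The clustering returned is no more expensive. □

### 4.4 Arbitrary Rules

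Even without monotonicity, the search improves on the factor 3 for large $n$.

**Theorem 3** *On every complete graph, whatever the order of the improving moves, both searches return a clustering of cost at most $\frac{64}{25}\left(1+\frac3{n-1}\right)\mathrm{cost}^*$.*

*Proof.* Put $\beta=b/N$ and $\delta=2m/N^2$. Write the final cost of the run from $v$ as $m+r^2N^2$ with $r\ge0$, and let $sN$ be the number of vertices that ever belong to $Y$.

At the start each pull is at most $N-b$, because the edge to the root is negative. So $r^2\le\beta(1-\beta)$. At the end $\lambda_u\le1$ for all $u\in Y$, so (1) gives $r\le s$.

Suppose that a vertex enters $Y$ for the first time after $j$ others have belonged to it. By (2), its minus-degree is at least $N/2-j$. Summing the degrees, and bounding the sum below by an integral, we obtain
$$\delta\ge\beta+\int_\beta^s\max\{\tfrac12-\beta-t,\,0\}\,dt. \tag{6}$$

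At a local optimum at most half of the counted edges are violated, so the final cost is at most $(N^2+3N)/4$. This proves the theorem if $\delta\ge25/128$. Assume instead that $\delta<25/128$, so that $\beta<1/4$. It suffices to show that $2r^2\le\frac{39}{25}\delta$.

- If $r\le\beta$, then $2r^2\le\beta\le\delta$.
- If $r\ge\frac12-\beta$, then (6) gives $\delta\ge\frac18+2\beta^2$, and so $\beta<\frac3{16}$. Now
$$\tfrac{39}{25}\left(\tfrac18+2\beta^2\right)-2\beta(1-\beta)=\tfrac{128}{25}\left(\tfrac3{16}-\beta\right)\left(\tfrac{13}{64}-\beta\right)>0.$$
- If $\beta<r<\frac12-\beta$, then $r^2\le\frac14-(\frac12-\beta)^2<\frac14-r^2$, so $1/r>\sqrt8$. Integrating in (6) only as far as $r$, and using $\beta-r^2\ge\beta^2$, we get
$$2\delta\ge\beta-r^2+r-2\beta r+3\beta^2\ge r-2\beta r+4\beta^2\ge r-\tfrac{r^2}4>\left(\sqrt8-\tfrac14\right)r^2>\tfrac{100}{39}r^2.\qquad\square$$

## 5 The Factor 2 is Tight for the Uniform Rule

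We can no longer choose the moves, so the input itself must steer a random run. We start from four disjoint cliques of minus-edges. A little noise between the cliques makes most vertices improving at the start, so each clique drifts towards an even split. The number of anchors is tuned so that they take over just as this split is reached.

### 5.1 The Example

Fix a rational $\rho\in(1/2,1)$ and let
$$\theta=\frac{\rho(1-\rho)}{1+\rho}.$$
Let $L$ tend to infinity through even integers for which $\theta L$ is an integer. Take four groups $C_1,\dots,C_4$ of $L$ vertices each, and a set $T$ of $\theta L$ anchors. Let $\sigma$ be $+1$ on $T$ and on exactly half of each group. The eight half-groups and $T$ are the nine *classes*.

Edges meeting $T$ are labelled as in Section 3. Edges inside a group are labelled $-1$. Edges between different groups receive independent random labels of mean $\rho$.

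Let $F(u,w)$ be the label of $uw$ minus its expectation, with $F(u,u)=0$. For large $L$ we can fix an outcome in which
$$\Big|\sum_{w\in K}F(u,w)\Big|\le n^{3/4}\quad\text{for every vertex $u$ and class $K$}, \tag{7}$$
$$\sum_u\Big|\sum_wF(u,w)c(w)\Big|\le3n^{3/2}\quad\text{for every clustering $c$}. \tag{8}$$
Both follow from Hoeffding's inequality and a union bound. For (8), each of the $4^n$ sums $\sum_{u,w}c'(u)F(u,w)c(w)$, with $c,c'\in\{\pm1\}^V$, exceeds $3n^{3/2}$ with probability at most $e^{-9n/4}$.

We bound $\mathrm{cost}^*$ by placing all vertices together. The clustering $\sigma$ violates asymptotically half of the edges that avoid $T$, and no others. Using (7) for both counts,
$$\mathrm{cost}^*\le\big(2+3(1-\rho)+2\theta+o(1)\big)L^2,\qquad \mathrm{cost}(\sigma)=(4+o(1))L^2. \tag{9}$$

**Lemma 5** *There is a constant $\kappa=\kappa(\rho)>0$ such that, for large $L$, a run that ever differs from $\sigma^v$ on at most $\kappa n$ vertices has final cost at least $\mathrm{cost}(\sigma)$.*

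*Proof.* Put $\alpha=\theta/6$ and $\kappa=\alpha^2/5$. By (7), every vertex $u$ has
$$\sum_{w\ne u}l(u,w)\sigma(u)\sigma(w)\ge\theta L-o(L)\ge\alpha n.$$
So if $c$ differs from $\sigma^v$ on exactly $r$ vertices, then
$$r(\alpha n-r)\le\mathrm{cost}(c)-\mathrm{cost}(\sigma)\le rn.$$
Once $r\le\kappa n$, the middle quantity stays at most $\kappa n^2$. The run can then never reach $r=\lfloor\alpha n/2\rfloor$, where the left side exceeds $\kappa n^2$. Each move changes $r$ by one, so the run ends with $r<\alpha n/2$, where the left side is nonnegative. □

This deals with the roots in $T$. The argument is the same for each group, so from now on let $v\in C_1$.

### 5.2 The Limiting Dynamics

Let $z_i^\pm$ be the mean of $c$ over the class $\{u\in C_i:\sigma^v(u)=\pm1\}$, and let $z_T$ be the mean of $\sigma(v)c$ over $T$. Put
$$z_i=\frac{z_i^++z_i^-}2,\qquad h_i=\rho\sum_{j\ne i}z_j-z_i.$$
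The fields of the nine classes are
$$h_i^\pm=h_i\pm\theta z_T,\qquad h_T=\theta z_T+\tfrac12\sum_i(z_i^+-z_i^-).$$
We write $z_K$ and $h_K$ for a general class $K$. If all labels equalled their expectations, then for $u\in K$ the sum $\sum_{w\ne u}l(u,w)c(w)$, multiplied by $\sigma(v)$ when $K=T$, would be $Lh_K+O(1)$.

By (7), the starting vector is within $o(1)$ of
$$z_1^\pm=-1,\qquad z_2^\pm=z_3^\pm=z_4^\pm=\rho,\qquad z_T=1. \tag{10}$$
The clustering $\sigma^v$ corresponds to the vector $z^*$ with $z_i^\pm=\pm1$ and $z_T=1$.

**Definition 2** *A* trajectory *is a Lipschitz curve $z(t)\in\mathbb R^9$, starting at (10), with the following property at almost every time. For each class $K$, the quantity $\xi_K=z_K'+z_K$ lies in $[-1,1]$, and equals the sign of $h_K$ if $h_K\ne0$.*

**Lemma 6** *Every trajectory satisfies $\|z(t)-z^*\|_\infty\le2e^{1-t}$ for $t\ge1$.*

*Proof.* Statements about derivatives are meant almost everywhere. Note that $h_K>h_{K'}$ implies $\xi_K\ge\xi_{K'}$, since either $h_K>0$ or $h_{K'}<0$.

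*The anchors stay in place.* As long as $h_T>0$ we have $z_T=1$, so $h_i^+>h_i^-$ and $\xi_i^+\ge\xi_i^-$. This keeps $z_i^+\ge z_i^-$, and hence $h_T\ge\theta$. By continuity, $z_T=1$ throughout.

It follows that $z_i'=\xi_i-z_i$, where $\xi_i=(\xi_i^++\xi_i^-)/2$ is $1$ if $h_i>\theta$, is $0$ if $|h_i|<\theta$, and is $-1$ if $h_i<-\theta$. Also $\xi_i\ge0$ whenever $h_i>-\theta$.

*Three groups move together.* We have $h_i-h_j=-(1+\rho)(z_i-z_j)$. So $z_i>z_j$ implies $\xi_i\le\xi_j$, and $(z_i-z_j)^2$ never increases. Thus $z_2,z_3,z_4$ share a common value $s$. With $a=-z_1$,
$$h_1=3\rho s+a,\qquad h_2=h_3=h_4=(2\rho-1)s-\rho a.$$

*The first phase.* Initially $h_1>\theta$ and $h_2<-\theta$. While this lasts,
$$a=2e^{-t}-1,\qquad s=(1+\rho)e^{-t}-1,\qquad h_2=(1-\rho)\big(1-(2\rho+1)e^{-t}\big).$$
So it lasts until $t_1=\ln(1+\rho)$. At that time $s=0$, $h_2=-\theta$ and $h_1=a=\theta/\rho>\theta$.

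*The second phase.* Just after $t_1$ we still have $a'=-1-a$, and always $s'\ge-1-s$. Hence $h_2'\ge1-\rho-h_2>0$ there, and $h_2$ enters $(-\theta,\theta)$ at once. As long as it stays in that interval, $s'=-s$, so
$$s=0,\qquad h_1=a,\qquad h_2=-\rho a.$$
Thus $a=2e^{-t}-1$ until $a$ reaches $\theta$, at time $t_2=\ln(2/(1+\theta))<1$. Since $a'\le-a$ whenever $a>0$, it then drops below $\theta$ immediately, and continues as $\theta e^{t_2-t}$. In particular $|h_2|=\rho a$ keeps decreasing, so $h_2$ never leaves $(-\theta,\theta)$.

After $t_2$, all four values $|h_i|$ are below $\theta$. So $\xi_i^\pm=\pm1$, and $z-z^*$ decays in proportion to $e^{-t}$. □

### 5.3 Proof that the Factor 2 is Tight

**Lemma 7** *Under the uniform rule, in either search, the run from $v$ comes within $\kappa n$ vertices of $\sigma^v$ with probability $1-e^{-\Omega(n)}$. The implied constant depends only on $\rho$.*

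*Proof.* Simulate the rule in *ticks*: at each tick, draw a vertex uniformly from $V$ and move it if it is improving. Let $z^{(j)}$ be the vector of class means after $j$ ticks. Fix a positive integer $H$ with $2e^{1-H}<\kappa$. It suffices to show that $\|z^{(Hn)}-z^*\|_\infty\le\kappa$ with the stated probability.

Let $\xi_K^{(j)}\in[-1,1]$ be the mean, over $u\in K$, of the value that $u$ would have after being drawn next. For $K=T$, multiply this by $\sigma(v)$. The expected change in $z_K$ at the next tick is $(\xi_K^{(j)}-z_K^{(j)})/n$, so
$$z^{(j)}=z^{(0)}+\frac1n\sum_{i<j}\big(\xi^{(i)}-z^{(i)}\big)+M^{(j)}, \tag{11}$$
where $M$ is a martingale with increments $O(1/n)$. For any fixed $\eta>0$, Azuma's inequality gives
$$\max_{j\le Hn}\|M^{(j)}\|_\infty\le\eta \tag{12}$$
with probability $1-e^{-\Omega(n)}$.

By (8), at any clustering all but $3n^{3/4}$ vertices have $|\sum_wF(u,w)c(w)|\le n^{3/4}$. So for each fixed $\zeta>0$, uniformly over clusterings,
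$$|h_K|\ge\zeta\quad\Longrightarrow\quad\xi_K^{(j)}=\operatorname{sign}(h_K)+o(1). \tag{13}$$

We claim that for some $\eta>0$ and all large $n$, (12) forces $\|z^{(Hn)}-z^*\|_\infty\le\kappa$. If not, there is a sequence of offending runs with $\eta\to0$ and $n\to\infty$. Place tick $j$ at time $j/n$ and interpolate linearly. The resulting curves are bounded and uniformly Lipschitz, so a subsequence converges uniformly on $[0,H]$ to a Lipschitz curve $z$ starting at (10).

By (11), for $t<t'$ the quantity
$$z_K(t')-z_K(t)+\int_t^{t'}z_K$$
has absolute value at most $t'-t$. By (13), it equals $(t'-t)\operatorname{sign}(h_K)$ if $h_K$ does not vanish on $[t,t']$. Hence $z$ is a trajectory. But $\|z(H)-z^*\|_\infty\ge\kappa$, contradicting Lemma 6. □

**Theorem 4** *For every $\varepsilon>0$ there are a constant $\gamma>0$ and arbitrarily large complete signed graphs with the following property. From every root, in either search, a run with the uniform rule ends at cost at least $(2-\varepsilon)\,\mathrm{cost}^*>0$ with probability at least $1-e^{-\gamma n}$.*

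*Consequently, with the uniform rule, the worst-case ratio of expected cost to $\mathrm{cost}^*$ on complete graphs is exactly 2 for both searches.*

*Proof.* We may assume that $\varepsilon<1$. As $\rho\to1$ we have $\theta\to0$. So (9) lets us fix $\rho$ such that $\mathrm{cost}(\sigma)\ge(2-\varepsilon)\,\mathrm{cost}^*$ for large $L$. Each group contains a bad triangle, so $\mathrm{cost}^*>0$. Lemmas 5 and 7 now give the first statement.

By a union bound, with probability $1-o(1)$ all $n$ runs are this expensive. So the ratio is at least 2, and by Theorem 2 it is at most 2. □

The same union bound shows that taking the best of $e^{\gamma n/2}$ runs does not help on these inputs.

## 6 Conclusions

On complete graphs, the factor 2 of Coleman, Saunderson and Wirth does not require greedy moves. It holds in expectation whenever larger improvements are at least as likely as smaller ones. For this class of rules the constant cannot be lowered, and without a restriction on the rule the statement is false. Their suspicion about PASTA-flip is therefore correct for its greedy and uniformly random implementations, but not for every implementation that its definition allows.

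### 6.1 Further Work

A gap remains between $25/12$ and $64/25$ for worst-case orders. Theorem 3 looks at one root only, so an argument that combines several roots might narrow it. Our counterexample also uses a different order for different roots. We do not know whether factor 2 holds when every run scans the vertices in one common order.

## References

1. Coleman, T., Saunderson, J., Wirth, A.: A local-search 2-approximation for 2-correlation-clustering. Proceedings of the 16th Annual European Symposium on Algorithms, LNCS 5193 (2008) 308–319
2. Bansal, N., Blum, A., Chawla, S.: Correlation clustering. Machine Learning **56** (2004) 89–113
3. Giotis, I., Guruswami, V.: Correlation clustering with a fixed number of clusters. Proceedings of the 17th Annual ACM-SIAM Symposium on Discrete Algorithms (2006) 1167–1176
4. Karpinski, M., Schudy, W.: Linear time approximation schemes for the Gale-Berlekamp game and related minimization problems. arXiv:0811.3244 (2008)
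5. Cohen-Addad, V., Lolck, D.R., Pilipczuk, M., Thorup, M., Yan, S., Zhang, H.: Combinatorial correlation clustering. arXiv:2404.05433 (2024)
6. Behnezhad, S., Charikar, M., Cohen-Addad, V., Ghafari, A., Ma, W.: Correlation clustering beyond the pivot algorithm. arXiv:2404.06797 (2024)
7. Tari, S., Ochoa, G.: Local search pivoting rules and the landscape global structure. Proceedings of the Genetic and Evolutionary Computation Conference (2021)
8. Gheissari, R., Newman, C.M., Stein, D.L.: Zero-temperature dynamics in the dilute Curie-Weiss model. arXiv:1707.08875 (2017)
9. Benaïm, M., Hofbauer, J., Sorin, S.: Stochastic approximations and differential inclusions. SIAM Journal on Control and Optimization **44**(1) (2005) 328–348
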